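\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A short proof of a finite-time consensus criterion for fixed directed networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Shang's criterion for finite-time consensus of scalar agents on a fixed directed network with a spanning tree. Each agent applies a continuous, sign-preserving function to its local disagreement, and the square of this function is assumed to dominate a power $\alpha\in(0,1)$ of its primitive. The proof rests on one estimate, obtained by looking at the agent whose velocity has the largest $L^2$ norm. It uses no matrix theory and no decomposition into strongly connected components, and it gives an explicit bound on the settling time.
\end{abstract}

\bigskip
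\noindent{\Large\textbf{1. Introduction}}
\smallskip

A consensus protocol is a local feedback rule that drives the agents of a network to a common state. Linear protocols do so only in the limit, whereas suitable non-Lipschitz protocols finish in finite time. Shang \cite{S} gave a general criterion for this. Let agent $i$ move with velocity $f_i(y_i)$, where $y_i$ is its weighted disagreement with its neighbors and $f_i$ is continuous, increasing and zero only at the origin. Suppose that $f_i^2$ dominates a power $\alpha\in(0,1)$ of the primitive of $f_i$. Then consensus is reached in finite time on every fixed directed network with a spanning tree.

The proof in \cite{S} follows the scheme that Wang and Xiao \cite{WX} devised for power laws. For strongly connected graphs, a Lyapunov function is weighted by the Perron--Frobenius left null vector of the Laplacian, the Laplacian is symmetrized, and a coercivity constant is found by compactness. A second Lyapunov function, together with the positive definiteness of a grounded Laplacian, handles one leader with strongly connected followers. An induction over the strongly connected components then gives the general case. The other approaches known to us prove different statements. Wei et al.\ \cite{WECS} use the largest and smallest states to treat sign-preserving nonlinearities, and obtain asymptotic consensus. G\'omez-Guti\'errez et al.\ \cite{G} pass from asymptotic to finite-time convergence under homogeneity assumptions on a common nonlinearity. The comparison method of Cao and Ren \cite{CR} is developed for power-type protocols.

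Here we replace all three stages by one estimate, valid on any fixed directed graph: the integral of the squared velocities over the whole future is at most a constant times the present disagreement, measured by the primitives of the $f_i$. To prove it, we take the agent whose velocity has the largest $L^2$ norm. Maximality forces every agent upstream of it to have nearly the same velocity in $L^2$. But at each instant one of these agents is not moving up and one is not moving down, so that velocity must be small.

Several ingredients are borrowed. The use of the primitives of the $f_i$, and of the fact that the velocities cannot all have one strict sign, comes from \cite{WX,S}. The boundedness of solutions and the description of the equilibria are standard (see \cite[Properties 1 and 2]{WX}), and we reprove both in a few lines. Deducing decay from a bound on a tail integral is a classical device \cite{K}. To our knowledge, the new step is the maximum principle for the $L^2$ norms of the velocities, a quantitative variant of the usual maximum principle on a graph.

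Section 2 states the model and the assumptions. Section 3 contains the whole proof. Section 4 gives examples, and Section 5 concludes.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

Let $\mathcal{G}$ be a directed graph on $\{1,\dots,n\}$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is an arc from $j$ to $i$, and $j$ is called a \emph{neighbor} of $i$. The graph \emph{has a spanning tree} if some vertex, a \emph{root}, has a directed path to every other vertex. A nonempty set of vertices is \emph{closed} if it contains all neighbors of its members.

Consensus is trivial for $n=1$, so we assume that $\mathcal{G}$ has at least one arc. Put
$$
a=\min\{a_{ij}:a_{ij}>0\},\qquad d=\max_i\sum_j a_{ij}.
$$
The Laplacian $L$, given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, has induced norm $\|L\|_\infty=2d$.

The states $x_i(t)\in\mathbb{R}$ obey
\begin{equation}
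\dot x_i=u_i,\qquad u_i=f_i(y_i),\qquad y_i=\sum_j a_{ij}(x_j-x_i).\label{sys}
\end{equation}
A solution \emph{reaches consensus in finite time} if $x_1(t)=\dots=x_n(t)$ for all sufficiently large $t$. Write $F_i(z)=\int_0^zf_i(s)\,\mathrm{d}s$. The assumptions are as follows.

\smallskip
\noindent\textbf{(A1)}\quad Each $f_i:\mathbb{R}\to\mathbb{R}$ is continuous, and $zf_i(z)>0$ for $z\ne0$. In particular, $f_i(0)=0$ and $F_i\ge0$.

\smallskip
\noindent\textbf{(A2)}\quad There are $\beta>0$ and $0<\alpha<1$, which may depend on $\mathcal{G}$ and $x(0)$, such that
$$
f_i(z)^2\ge\beta F_i(z)^\alpha\qquad\mbox{for all $i$ and all }|z|\le\|L\|_\infty\|x(0)\|_\infty.
$$

\noindent\textbf{Remark 1.}\quad{\itshape Assumption (A2) is that of \cite{S}. Assumption (A1) is weaker than its counterpart there, which also requires $f_i$ to be increasing. Hence Theorem 1 below contains \cite[Theorem 1]{S}.}

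\smallskip
\noindent\textbf{Remark 2.}\quad{\itshape The right-hand side of (\ref{sys}) is continuous, so $C^1$ solutions exist locally and can be continued as long as they stay bounded. We do not need uniqueness: all statements apply to every maximal solution.}

\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

The first lemma records that extreme agents do not move outwards.

\smallskip
\noindent\textbf{Lemma 1.}\quad{\itshape Assume (A1).\\
(i) At any time, an agent whose state is largest within a closed set has $u_i\le0$, and one whose state is smallest has $u_i\ge0$.\\
(ii) Every solution satisfies $\|x(t)\|_\infty\le\|x(0)\|_\infty$, and so exists for all $t\ge0$.}

\smallskip
\noindent\textbf{Proof}. (i) All terms of $y_i$ are nonpositive in the first case and nonnegative in the second, and $u_i$ has the sign of $y_i$.

(ii) Let $\eta>0$, and maximize $x_i(s)-\eta s$ over all $i$ and $s\in[0,t]$. At a maximum with $s>0$, agent $i$ would have the largest state and $u_i(s)\ge\eta$, contrary to (i). So the maximum is at $s=0$, and letting $\eta\to0$ gives $\max_ix_i(t)\le\max_ix_i(0)$. The minimum is treated symmetrically. $\Box$

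\smallskip
We measure the disagreement by $\Phi(t)=\max_iF_i(y_i(t))$. The next lemma is the main estimate.

\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape Assume (A1), and put $q=1+d/a$ and $K=2n^4q^n/a$. Then for all $t\ge0$,}
$$
E(t):=\int_t^\infty\sum_iu_i(s)^2\,\mathrm{d}s\le K\Phi(t).
$$

\noindent\textbf{Proof}. Fix $T>t$, and let $\|\cdot\|$ be the norm of $L^2[t,T]$. Choose $k$ with $\|u_k\|$ largest, and set
$$
\delta_i=\|u_k\|^2-\|u_i\|^2\ge0,\qquad \varepsilon=2\Phi(t)/a.
$$
By the chain rule,
$$
-2\frac{\mathrm{d}}{\mathrm{d}t}F_i(y_i)=2u_i\sum_ja_{ij}(u_i-u_j)=\sum_ja_{ij}\big((u_i-u_j)^2+u_i^2-u_j^2\big).
$$
Integrate over $[t,T]$. Since $F_i\ge0$ and $\|u_i\|^2-\|u_j\|^2=\delta_j-\delta_i$, we get
$$
\sum_ja_{ij}\big(\|u_i-u_j\|^2+\delta_j\big)\le2\Phi(t)+d\,\delta_i.
$$
Every term on the left is nonnegative, so
\begin{equation}
\|u_i-u_j\|^2+\delta_j\le\varepsilon+(q-1)\delta_i\qquad\mbox{whenever $j$ is a neighbor of $i$.}\label{arc}
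\end{equation}

Let $S$ consist of $k$ and all vertices with a directed path to $k$. Given $j\in S$, take a sequence $k=i_0,i_1,\dots,i_m=j$ with $m<n$, in which each vertex is a neighbor of the preceding one. Starting from $\delta_k=0$, repeated use of (\ref{arc}) gives $\|u_{i_{l-1}}-u_{i_l}\|^2+\delta_{i_l}\le q^l\varepsilon$ for $1\le l\le m$. By the triangle inequality,
\begin{equation}
\|u_k-u_j\|^2\le n^2q^n\varepsilon\qquad\mbox{for all }j\in S.\label{near}
\end{equation}

The set $S$ is closed. By Lemma 1(i), at each time $s$ some $j\in S$ has $u_j(s)u_k(s)\le0$, and therefore
$$
u_k(s)^2\le\sum_{j\in S}\big(u_k(s)-u_j(s)\big)^2.
$$
Integrating and using (\ref{near}) gives $\|u_k\|^2\le n^3q^n\varepsilon$. Thus $\sum_i\|u_i\|^2\le n^4q^n\varepsilon=K\Phi(t)$, and we let $T\to\infty$. $\Box$

\smallskip
The criterion now follows directly.

\smallskip
\noindent\textbf{Theorem 1.}\quad{\itshape Assume (A1) and (A2), and let $\mathcal{G}$ have a spanning tree. Then every solution of (\ref{sys}) reaches consensus in finite time. More precisely, all states equal one constant for}
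$$
t\ge t^*:=\frac{K\,\Phi(0)^{1-\alpha}}{\beta(1-\alpha)}.
$$

\noindent\textbf{Proof}. By Lemma 1(ii), $|y_i(t)|\le\|L\|_\infty\|x(0)\|_\infty$, so (A2) applies at all times. Together with Lemma 2, it gives
$$
-\dot E=\sum_if_i(y_i)^2\ge\beta\Phi^\alpha\ge\beta(E/K)^\alpha.
$$
Hence, while $E>0$, the function $E^{1-\alpha}$ decreases at rate at least $(1-\alpha)\beta K^{-\alpha}$. Its initial value is at most $(K\Phi(0))^{1-\alpha}$, so $E(t^*)=0$. On $[t^*,\infty)$ all the $u_i$ therefore vanish, $x$ is constant, and all the $y_i$ vanish by (A1).

If agent $i$ has the largest state and $y_i=0$, then all its neighbors have the largest state too. Following a path back to a root shows that this root has the largest state. In the same way it has the smallest state, so all states are equal. $\Box$

\smallskip
\noindent\textbf{Remark 3.}\quad{\itshape The constant $K$ depends only on $n$, $a$ and $d$. We have not optimized it, and on well-connected graphs spectral estimates can give much better settling times.}

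\bigskip
\noindent{\Large\textbf{4. Examples}}
\smallskip

This section is not needed for Theorem 1. The first example uses the weaker form of (A1), and the second applies Lemma 2 where (A2) fails. In both, $f_i(0)=0$.

\smallskip
\noindent\textbf{Example 1.}\quad For $\kappa_i>0$, $b_i\ge0$ and $0<c_i<1$, let $f_i(z)$ be either
\begin{equation}
\kappa_i\,\mathrm{sign}(z)|z|^{c_i}+b_iz\qquad\mbox{or}\qquad\kappa_i\,\mathrm{sign}(z)|z|^{c_i}\max\{1,\ln(1/|z|)\}.\label{ex}
\end{equation}
These are the two protocols of \cite{S}, where the second is restricted to $c_i<2/3$. The second is not monotone, since it decreases on $(e^{-1/c_i},e^{-1})$, but both satisfy our (A1).

\smallskip
\noindent\textbf{Claim 1.}\quad{\itshape If $\mathcal{G}$ has a spanning tree and each $f_i$ has one of the forms (\ref{ex}), then every solution reaches consensus in finite time.}

\smallskip
\noindent\textbf{Proof}. As $z\to0$ we have $|f_i(z)|=|z|^{c_i+o(1)}$, and hence $F_i(z)=|z|^{1+c_i+o(1)}$. Choose $\alpha<1$ larger than every $2c_i/(1+c_i)$. The ratio $f_i^2/F_i^\alpha$ then tends to infinity at $0$, and it is continuous and positive elsewhere. So (A2) holds and Theorem 1 applies. $\Box$

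\smallskip
\noindent\textbf{Example 2.}\quad The increasing function $f_i(z)=z\ln^2(e^2+1/|z|)$ violates the inequality in (A2) near $0$ for every $\alpha<1$, because $f_i^2/F_i^\alpha=|z|^{2-2\alpha+o(1)}$. It is covered by the following statement.

\smallskip
\noindent\textbf{Claim 2.}\quad{\itshape Let $\mathcal{G}$ have a spanning tree. Suppose that each $f_i$ satisfies (A1), is nondecreasing, and has $\int_{-1}^1\mathrm{d}z/|f_i(z)|<\infty$. Then every solution reaches consensus in finite time.}

\smallskip
\noindent\textbf{Proof}. For $\sigma=\pm1$, the map $z\mapsto F_i(\sigma z)$ is an increasing bijection of $(0,\infty)$. So $g_{i,\sigma}(F_i(\sigma z))=f_i(\sigma z)^{-2}$ defines a positive, continuous, nonincreasing function $g_{i,\sigma}$ on $(0,\infty)$. By substitution,
$$
\int_0^{F_i(\sigma z)}g_{i,\sigma}(v)\,\mathrm{d}v=\int_0^z\frac{\mathrm{d}s}{|f_i(\sigma s)|}<\infty.
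$$
Put $g=\sum_{i,\sigma}g_{i,\sigma}$. While $E>0$, Lemma 2 gives $\Phi\ge E/K>0$. Taking $i$ with $F_i(y_i)=\Phi$, we find $g(E/K)\ge g(\Phi)\ge u_i^{-2}\ge1/(-\dot E)$. Thus the finite, nonnegative quantity $\int_0^{E/K}g(v)\,\mathrm{d}v$ decreases at rate at least $1/K$. So $E$ vanishes in finite time, and we conclude as in Theorem 1. $\Box$

\smallskip
\noindent\textbf{Remark 4.}\quad{\itshape The integral condition is the classical criterion for a scalar equation \cite{H}. It is already necessary when agent $i$ follows a single stationary leader with weight $1$, since then $\dot y_i=-f_i(y_i)$.}

\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

For continuous sign-preserving protocols of the form (\ref{sys}) on a fixed directed graph, the remaining control energy $E$ is at most a constant times the present disagreement $\Phi$. With (A2) and a spanning tree, this one estimate gives the theorem of \cite{S}, without monotonicity and with an explicit bound on the settling time. The argument differentiates $y_i$ with the weights held constant, so switching topologies are not covered.

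\end{document}
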